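\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Regret Analysis for\\ Adversarial Online Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning over $K$ episodes whose tasks are picked by an adversary from $M$ unknown, well-separated MDPs. Nguyen and Mehta showed that their algorithm AOMultiRL, which spends $H_0$ steps of each episode on clustering and $H_1$ steps on learning, has regret at most $2KH_0+67H_1^{3/2}L\sqrt{MSAK}+15MS^2AH_1^2L^2$ with high probability, where $L$ is a logarithmic factor. Their proof rests on the regret decomposition of UCBVI. We give a short, self-contained proof in which that decomposition is replaced by one application of Jensen's inequality to the exponential of the optimistic value function. For the same algorithm and parameters, the proof gives the stronger bound $2KH_0+33H_1^{3/2}L\sqrt{MSAK}$.
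\end{abstract}

\section{Introduction}

In online multi-task reinforcement learning (RL), the environment may change between episodes and the learner is not told which environment it faces. When the environments come from a finite set of well-separated Markov decision processes (MDPs), a natural strategy is to cluster and then learn \citep{BL13}. The learner first explores until it can tell which earlier episodes had the same task, and then runs a single-task algorithm on their data. \citet{NM23} developed this strategy for adversarial task sequences. Their main theorem (Theorem 16 in the arXiv version) says that, with probability at least $1-p$, the algorithm AOMultiRL satisfies
\begin{equation}\label{eq:original}
\Reg(K)\le 2KH_0+67H_1^{3/2}L\sqrt{MSAK}+15MS^2AH_1^2L^2 .
\end{equation}
Here $S$ and $A$ count states and actions, $H=H_0+H_1$ is the horizon, and $L=\ln(15SAKHM/p)$.

Most of the work behind (\ref{eq:original}) concerns the single-task algorithm UCBVI-CH of \citet{AOM17}. One has to control $(\hat P-P)U$, where the empirical transition function $\hat P$ and the optimistic value function $U$ depend on the same data. An $\ell_1$ bound on $\hat P-P$ loses a factor of $\sqrt S$. The established remedy splits $U$ into the optimal value $U^*$ and the error $U-U^*$, applies Bernstein's inequality to each entry of $\hat P$, and feeds the resulting correction term back into a recursion for the regret. \citet{NM23} import this recursion and its two martingale bounds from \citet{AOM17}, and then sum over a set of ``typical'' episodes. This raises two questions:
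\begin{itemize}
\item \textit{Can (\ref{eq:original}) be proved without splitting the value function and analyzing a correction term?}
\item \textit{Is the last term of (\ref{eq:original}), which that analysis produces, needed at all?}
\end{itemize}

We show that both the splitting and the last term can be dropped. Theorem~\ref{thm:main} bounds the regret of the unchanged algorithm by $2KH_0+33H_1^{3/2}L\sqrt{MSAK}$, which implies (\ref{eq:original}). The proof quotes no regret bound or regret decomposition. Its only concentration tools are Hoeffding's inequality, the method of types and Markov's inequality.

\subsection*{Overview of Techniques}
\begin{itemize}
\item The main observation is that the clustering phase already costs far more than $S$ per episode, so a further loss of $2S$ per episode is harmless. We use this room to replace $U$ by the nearly linear function $(e^{\eta U}-1)/\eta$, where $\eta=S/H_1^2$. Jensen's inequality gives
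\[
Pe^{\eta U}\ge \exp\bigl(\eta\hat PU-\KL(\hat P\,\|\,P)\bigr).
\]
This holds for every $U$, so the dependence between $U$ and $\hat P$ plays no role. The inequality telescopes along a trajectory and compares the optimistic value directly with the learner's reward (Lemma~\ref{lem:key}).
\item What remains is a cost that depends only on visit counts. We sum it once over all triples of task, state and action (Lemma~\ref{lem:cost}). No per-model regret bound and no notion of a typical episode is needed.
\end{itemize}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:upper} describes the algorithm and states the results. Appendix~\ref{app:related} discusses earlier work and the origins of the ideas we use. Appendix~\ref{app:proofs} gives complete proofs.

\section{Problem Setup}\label{sec:setup}

The setting is that of \citet{NM23}. A set $\mathcal M$ of $M$ MDPs shares a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H$ and a known reward function $r:\mathcal S\times\mathcal A\to[0,1]$. Model $m$ has unknown next-state distributions $P_m(s,a)$. We write $Pf(s,a)=\sum_y P(y\mid s,a)f(y)$, and $\norm{\cdot}$ is the $\ell_1$ norm.

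Before episode $k$, an adversary who may use the whole past picks a hidden task $m^k\in\mathcal M$ and an initial state $s_1^k$. Let $\E_k$ and $\Pr_k$ condition on the past and on these two choices. The value $V_1^{\pi_k}(s_1^k)$ of the learner's history-dependent policy is the $\E_k$-expectation of its total reward in episode $k$. With $V_1^{k,*}$ denoting the optimal $H$-step value function of $m^k$,
\[
\Reg(K)=\sum_{k=1}^K\bigl[V_1^{k,*}-V_1^{\pi_k}\bigr](s_1^k).
\]

\begin{definition}[Separability]
A set $\Gamma\subseteq\mathcal S\times\mathcal A$ is \emph{$\alpha$-distinguishing} if for any two distinct models $m,m'$ it contains a pair with $\norm{P_m(s,a)-P_{m'}(s,a)}\ge\alpha$. The set $\mathcal M$ is \emph{$\lambda$-separable} if $\mathcal S\times\mathcal A$ is $\lambda$-distinguishing.
\end{definition}

The learner is given a separation level $\lambda>0$ of $\mathcal M$ and an $\alpha$-distinguishing set $\Gamma$, where $\alpha\ge\lambda/2$ as in \citet[Lemma 15]{NM23}. We have $\lambda\le2$ and $\Gamma\neq\emptyset$. Both are automatic for $M\ge2$, and we adopt them as conventions for $M=1$, where separation is vacuous.

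\subsection{Assumption on the hitting time of the MDPs}

The bound (\ref{eq:original}) is stated under the following assumption, and so is ours.

\begin{assumption}\label{ass:hit}
There is a known $\tilde D\ge1$ such that, in every model and under every stationary policy, the expected time to reach any state from any other is at most $\tilde D$.
\end{assumption}

The exploration policy below is not stationary. The proof of Lemma~\ref{lem:explore} includes the short argument that bridges this difference.

\section{Non-Asymptotic Upper Bounds}\label{sec:upper}

Given a failure probability $p\in(0,1)$, AOMultiRL uses the parameters
\begin{gather*}
\ell=\ln\frac{3K|\Gamma|}{p},\qquad N=\frac{256}{\lambda^2}\max\{S,\ell\},\qquad H_0=12\tilde D|\Gamma|N,\qquad H_1=H-H_0,\\
\delta=\alpha-\frac\lambda4,\qquad L=\ln\frac{15SAKHM}{p},\qquad b(n)=\frac{7H_1L}{\sqrt n}.
\end{gather*}
We treat $H_0$ as an integer smaller than $H$; rounding it up affects no argument below. Since $\lambda\le 2$,
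\begin{equation}\label{eq:room}
N\ge64\ell>64\qquad\text{and}\qquad H_0\ge768\tilde DS .
\end{equation}
Episode $k$ has three parts. The first two form the clustering phase, and the third is the learning phase.
\begin{enumerate}
\item \textbf{Explore for $H_0$ steps.} A pair in $\Gamma$ is \emph{under-sampled} if it has been played fewer than $N$ times in this episode. Whenever the current state has an under-sampled pair, play one. (\citet{NM23} also specify which one, and what to play otherwise. Our proof allows any such rule.) Let $\hat P^k$ be the empirical transition function of these steps.
\item \textbf{Choose a cluster.} Each cluster of earlier episodes has an empirical transition function, pooled from their exploration steps. Join the first cluster whose function is within $\ell_1$ distance $\delta$ of $\hat P^k$ at every pair in $\Gamma$. If there is none, open a new cluster.
\item \textbf{Run UCBVI-CH for $H_1$ steps,} numbered $h=1,\dots,H_1$. Let $n(s,a)$ and $\hat P$ be the counts and the empirical transition function from the learning phases of the cluster's earlier episodes. Starting from $U_{H_1+1}=0$, compute
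\[
Q_h(s,a)=\min\bigl\{H_1,\ r(s,a)+b(n(s,a))+\hat PU_{h+1}(s,a)\bigr\},\qquad U_h(s)=\max_aQ_h(s,a),
\]
where $Q_h(s,a)=H_1$ if $n(s,a)=0$. At step $h$, act greedily with respect to $Q_h$.
\end{enumerate}

\subsection{The Exploration Algorithm}

Call episode $k$ \emph{accurate} if every $(s,a)\in\Gamma$ is played at least $N$ times during exploration and satisfies $\norm{\hat P^k(s,a)-P_{m^k}(s,a)}<\lambda/8$.

\begin{lemma}\label{lem:explore}
For every $k$, we have $\Pr_k(\text{episode $k$ is not accurate})\le 2p/(3K)$.
\end{lemma}

\subsection{The Clustering Algorithm}

The threshold $\delta$ separates accurate estimates of the same model from accurate estimates of different models.

\begin{lemma}\label{lem:cluster}
If episodes $1,\dots,k$ are accurate, then two of them share a cluster exactly when they share a task.
\end{lemma}

\subsection{The Learning Algorithm}

For a model with transition function $P$, let $U^*_1,\dots,U^*_{H_1+1}$ be its optimal value functions for horizon $H_1$. We need two properties of the data given to UCBVI-CH.

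\begin{definition}[Regular data]
A collection of transitions with counts $n(s,a)$ and empirical transition function $\hat P$ is \emph{regular} for the model if, whenever $n=n(s,a)\ge1$,
\begin{equation}\label{eq:regular}
(P-\hat P)U^*_{h+1}(s,a)\le b(n)\ \text{ for all }h\le H_1,\qquad
\KL\bigl(\hat P(s,a)\,\|\,P(s,a)\bigr)\le\frac{SL}{n}.
\end{equation}
\end{definition}

Define the \emph{cost} of playing a pair that has $n$ earlier samples by
\[
c(0)=H_1,\qquad c(n)=\min\Bigl\{H_1,\ b(n)+\frac{H_1^2L}{n}\Bigr\}\quad(n\ge1).
\]
The next lemma takes the place of the UCBVI regret decomposition. It says that, up to a factor $e^{S/H_1}$, the optimal value is at most the learner's expected reward plus its expected cost.

\begin{lemma}\label{lem:key}
Fix data that are regular for a model, and run the resulting UCBVI-CH policy in that model from any state $s_1$. Then
\[
U_1^*(s_1)\le e^{S/H_1}\;\E\sum_{h=1}^{H_1}\bigl[r(s_h,a_h)+c(n(s_h,a_h))\bigr].
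\]
\end{lemma}

Let $\mathcal D_k$ consist of the learning-phase transitions of all episodes before $k$ whose \emph{true} task is $m^k$, and let $n_k(s,a)$ be its counts. Let $Y_k$ be the sum of $c(n_k(s_h,a_h))$ over the learning phase of episode $k$. These quantities are defined whether or not the clustering is correct. Put
\[
R=H_1^{3/2}L\sqrt{MSAK}.
\]

\begin{lemma}\label{lem:cost}
With probability at least $1-p/5$, every $\mathcal D_k$ is regular for $m^k$ and
\[
\sum_{k=1}^K\E_kY_k\le 28R+3MSAH_1^2L^2 .
\]
\end{lemma}

The regret never exceeds $KH_0+KH_1$, so only the case $H_1>H_0$ and $KH_1>R$ matters. In that case the factor $e^{S/H_1}$ adds at most $2S$ to the reward of an episode, and $MSAH_1^2L^2<R$. This leads to the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:hit}, for every $p\in(0,1)$, AOMultiRL satisfies
\[
\Reg(K)\le 2KH_0+33H_1^{3/2}L\sqrt{MSAK}
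\]
with probability at least $1-p$. In particular, (\ref{eq:original}) holds.
\end{theorem}

A learner that knows only $\lambda$ can take $\Gamma=\mathcal S\times\mathcal A$ and $\alpha=\lambda$. Substituting these values gives the following bound.

\begin{corollary}
With this choice, with probability at least $1-p$,
\[
\Reg(K)=O\Bigl(\frac{K\tilde DSA}{\lambda^2}\max\Bigl\{S,\ln\frac{KSA}{p}\Bigr\}+H^{3/2}L\sqrt{MSAK}\Bigr).
\]
\end{corollary}

\begin{remark}
Lemma~\ref{lem:key} is useful when $S\le H_1$ and a loss of order $S$ per episode is affordable. In the only case that matters here, (\ref{eq:room}) supplies both conditions. We do not claim a new proof of the single-task theorem of \citet{AOM17} for all $S$ and $H$.
\end{remark}

\section{Conclusion}

We proved the regret bound of AOMultiRL from first principles, with half the constant on the $\sqrt K$ term and without the $MS^2AH_1^2L^2$ term. The simplification comes from letting the clustering budget pay for a small convex perturbation of the value function, which absorbs the error of the estimated model. The lower bounds of \citet{NM23} are separate results, and we have not revisited them.

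\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{AOM17}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, PMLR 70:263--272, 2017.

\bibitem[Bertsekas and Tsitsiklis(1991)]{BT91}
D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16(3):580--595, 1991.

\bibitem[Brunskill and Li(2013)]{BL13}
E.~Brunskill and L.~Li. Sample complexity of multi-task reinforcement learning. In \emph{UAI}, pages 122--131, 2013.

\bibitem[Cover and Thomas(2006)]{CT06}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Drago et~al.(2025)]{DMM25}
S.~Drago, M.~Mussi, and A.~M. Metelli. A refined analysis of UCBVI. arXiv:2502.17370, 2025.

\bibitem[Fei et~al.(2021)]{Fei21}
Y.~Fei, Z.~Yang, Y.~Chen, and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. In \emph{NeurIPS}, 2021.

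\bibitem[Filippi et~al.(2010)]{FCG10}
S.~Filippi, O.~Capp\'e, and A.~Garivier. Optimism in reinforcement learning and Kullback--Leibler divergence. arXiv:1004.5229, 2010.

\bibitem[Foster et~al.(2021)]{FKQR21}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jaksch et~al.(2010)]{JOA10}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Lee and Oh(2025)]{LO25}
H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Nguyen and Mehta(2023)]{NM23}
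Q.~Nguyen and N.~A. Mehta. Adversarial online multi-task reinforcement learning. In \emph{ALT}, PMLR 201:1124--1165, 2023. arXiv:2301.04268.

\bibitem[Osogami(2012)]{O12}
T.~Osogami. Robustness and risk-sensitivity in Markov decision processes. In \emph{NIPS}, pages 233--241, 2012.

\bibitem[Wang et~al.(2024)]{WZLS24}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

\bibitem[Weissman et~al.(2003)]{W03}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs, 2003.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\textbf{Online multi-task RL.} \citet{BL13} studied the cluster-then-learn strategy for randomly drawn tasks. The adversarial setting, the algorithm and the bound (\ref{eq:original}) are due to \citet{NM23}, the closest earlier work. We keep their division into exploration, clustering and learning. Lemma~\ref{lem:explore} corresponds to their Lemmas 13 and 14. Lemma~\ref{lem:cluster} and its argument are theirs, and we include the proof for completeness. Our contribution is the treatment of the learning phase.

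\medskip\noindent
\textbf{Analyses of UCBVI.} The optimism argument at the start of the proof of Lemma~\ref{lem:key} is that of \citet{AOM17}. \citet{DMM25} sharpen the bonus and the constants of UCBVI-CH. Their proof retains the splitting of the value function and the entrywise Bernstein bounds, and their bound retains a term of order $S^2AH^2L^2$. For a different algorithm, \citet{LO25} balance a fixed loss per episode against terms of order $1/n$, using Freedman's inequality and variance bounds. Our parameter $\eta$ plays a similar balancing role.

\medskip\noindent
\textbf{Change of measure.} Inequality (\ref{eq:jensen}) below is the easy half of the Donsker--Varadhan formula. The corresponding duality between KL-penalized transitions and exponential utility in MDPs is due to \citet{O12}. Exponentiated value functions are used in risk-sensitive RL by \citet{Fei21}, and KL confidence sets by \citet{FCG10}. Measuring model error by a squared divergence along trajectories is also an established idea \citep{FKQR21,WZLS24}. We are not aware of an earlier use of these ideas to remove the correction term from the analysis of UCBVI-CH or AOMultiRL.

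\medskip\noindent
\textbf{Standard devices.} The proof of Lemma~\ref{lem:explore} uses policy improvement for shortest-path problems \citep{BT91}, a geometric drift argument, and the union bound over subsets of \citet{W03}. The travel argument for (\ref{eq:travel}) is the one behind the span bound of \citet{JOA10}.

\section{Proofs of the upper bounds}\label{app:proofs}

We first recall two classical inequalities. Let $\hat P_n$ be the empirical distribution of the first $n$ terms of an i.i.d.\ sequence with law $P$ on $\mathcal S$. For a fixed $f:\mathcal S\to[0,1]$ and $\epsilon,n_0,x>0$,
\begin{align}
\Pr\bigl(\exists\, n\ge n_0:\ (\hat P_n-P)f\ge\epsilon\bigr)&\le e^{-2n_0\epsilon^2},\label{eq:hoeffding}\\
\Pr\bigl(n\,\KL(\hat P_n\,\|\,P)>x\bigr)&\le(n+1)^{S-1}e^{-x}.\label{eq:types}
\end{align}
The first is the maximal form of the inequality of \citet{H63}: on the event in question, the nonnegative supermartingale $\exp(4\epsilon n(\hat P_n-P)f-2n\epsilon^2)$ rises from $1$ to at least $e^{2n_0\epsilon^2}$. The second is the method of types \citep[Chapter 11]{CT06}: $\hat P_n$ has at most $(n+1)^{S-1}$ possible values $q$, each of probability at most $e^{-n\KL(q\|P)}$.

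To apply them, we generate transitions in the usual way from independent i.i.d.\ sequences, revealed one term at a time. Each exploration phase has a fresh sequence for every $(s,a)$. The learning phases share one sequence with law $P_m(s,a)$ for every triple $(m,s,a)$. This does not change the law of the interaction.

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Work under $\Pr_k$, write $P=P_{m^k}$, and fix $(z,a_0)\in\Gamma$. We show that each of the two requirements for accuracy fails at this pair with probability at most $e^{-\ell}$. This suffices because $2|\Gamma|e^{-\ell}=2p/(3K)$.

\emph{Number of samples.} For a deterministic stationary policy $\sigma$, let $u_\sigma(s)\in[0,\tilde D]$ be the expected time to reach $z$ from $s$, with $u_\sigma(z)=0$. Choose $\sigma$ to maximize $\sum_su_\sigma(s)$, and put $u=u_\sigma$. Then
\[
Pu(s,a)\le u(s)-1\qquad\text{for all }s\ne z\text{ and all }a.
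\]
Indeed, equality holds for $a=\sigma(s)$. If some $(s,a)$ violated the inequality, switching $\sigma$ to $a$ at $s$ would give a policy $\sigma'$ under which $u$ drops in expectation by at most $1$ per step, and by less than $1$ at $s$. Summing until $z$ is reached would give $u\le u_{\sigma'}$, strictly at $s$, contrary to the choice of $\sigma$.

Let $g=\tilde D+u$, so that $\tilde D\le g\le2\tilde D$. We have $Pg(s,a)\le(1-\frac1{2\tilde D})g(s)$ for $s\ne z$, and $Pg(z,a)\le2g(z)$. In both cases,
\[
Pg(s,a)\le\exp\Bigl(2\cdot\mathbb I\{s=z\}-\frac1{2\tilde D}\Bigr)g(s).
\]
This holds for every action, so it can be iterated under any history-dependent policy. If $Z$ counts the exploration steps taken from $z$, we obtain $\E_k[e^{-2Z}g(s_{H_0+1})]\le e^{-H_0/(2\tilde D)}g(s_1)$, and hence $\E_k e^{-2Z}\le2e^{-6|\Gamma|N}$.

If $(z,a_0)$ ends with fewer than $N$ samples, then every step from $z$ played an under-sampled pair, so $Z\le|\Gamma|\lceil N\rceil\le2|\Gamma|N$. By Markov's inequality and (\ref{eq:room}), this has probability at most $2e^{-2|\Gamma|N}\le e^{-\ell}$.

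\emph{Estimation error.} For distributions $q,q'$ we have $\norm{q-q'}=2\max_{B\subseteq\mathcal S}(q(B)-q'(B))$. Apply (\ref{eq:hoeffding}) to the indicator of each $B$, with $\epsilon=\lambda/16$ and $n_0=N$. The probability that the $\ell_1$ error at $(z,a_0)$ is at least $\lambda/8$ for some sample size $n\ge N$ is at most $2^Se^{-2\max\{S,\ell\}}\le e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
By induction, suppose the first $k-1$ episodes are clustered correctly. At each pair in $\Gamma$, a cluster's estimate is a convex combination of the estimates of its episodes, so its error is less than $\lambda/8$. If the cluster's task is $m^k$, its distance from $\hat P^k$ is therefore less than $\lambda/4\le\delta$ at every pair in $\Gamma$. Otherwise the distance exceeds $\alpha-\lambda/4=\delta$ at some pair in $\Gamma$. Hence episode $k$ is also placed correctly.
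\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Clearly $0\le U_h\le H_1$. Also $U_h\ge U_h^*$ by backward induction: by the first part of (\ref{eq:regular}), each $Q_h(s,a)$ either equals $H_1$ or is at least
\[
r(s,a)+b(n(s,a))+\hat PU^*_{h+1}(s,a)\ge r(s,a)+PU^*_{h+1}(s,a).
\]
So it is enough to bound $U_1(s_1)$.

Let $\eta=S/H_1^2$. Fix $h$ and $s$, let $a$ be the greedy action, and put $n=n(s,a)$ and $w(s,a)=r(s,a)+c(n)$. We claim that
\begin{equation}\label{eq:step}
Pe^{\eta U_{h+1}}(s,a)\ge e^{\eta(U_h(s)-w(s,a))}.
\end{equation}
If $c(n)=H_1$, the left side is at least $1$ and the right side is at most $1$. Otherwise $n\ge1$ and $c(n)=b(n)+H_1^2L/n$. Suppressing $(s,a)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Pe^{\eta U_{h+1}}\ge\sum_{y:\,\hat P(y)>0}\hat P(y)\exp\Bigl(\eta U_{h+1}(y)-\ln\frac{\hat P(y)}{P(y)}\Bigr)\ge\exp\bigl(\eta\hat PU_{h+1}-\KL(\hat P\,\|\,P)\bigr).
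\end{equation}
Here $\hat PU_{h+1}\ge U_h(s)-r(s,a)-b(n)$ because $a$ is greedy, and $\KL(\hat P\,\|\,P)\le SL/n=\eta H_1^2L/n$ by (\ref{eq:regular}). This proves (\ref{eq:step}).

Since $e^{-x}\ge1-x$ and $U_h\le H_1$, inequality (\ref{eq:step}) implies
\[
e^{\eta U_h(s)}-Pe^{\eta U_{h+1}}(s,a)\le\eta e^{\eta H_1}w(s,a).
\]
Take expectations along the trajectory and sum over $h$. The left side telescopes and $U_{H_1+1}=0$, so
\[
\eta U_1(s_1)\le e^{\eta U_1(s_1)}-1\le\eta e^{S/H_1}\,\E\sum_{h=1}^{H_1}w(s_h,a_h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{Regularity.} Fix a triple $(m,s,a)$ and $1\le n\le KH_1$, and consider the first $n$ terms of its sequence. By (\ref{eq:hoeffding}) with $f=1-U^*_{h+1}/H_1$, $\epsilon=7L/\sqrt n$ and $n_0=n$, the first part of (\ref{eq:regular}) fails with probability at most $H_1e^{-98L^2}\le e^{-L}$. By (\ref{eq:types}) and $n+1\le e^L$, the second part fails with probability at most $(n+1)^{S-1}e^{-SL}\le e^{-L}$. Thus all the $\mathcal D_k$ are regular, except with probability at most $2MSAKH_1e^{-L}\le2p/15$.

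\emph{Realized cost.} Suppose a triple $(m,s,a)$ is played $T\ge1$ times over all learning phases. At its $j$th play, its count at the start of the episode is at least $j-H_1$. Since $c$ is nonincreasing and at most $H_1$, the triple contributes to $\sum_kY_k$ at most
\[
H_1^2+\sum_{n=1}^Tc(n)\le H_1^2+14H_1L\sqrt T+H_1^2L(1+\ln T)\le14H_1L\sqrt T+H_1^2L^2,
\]
where we used $2+\ln T\le L$. There are $MSA$ triples, and their values of $T$ add up to $KH_1$. By Cauchy--Schwarz, on every run,
\[
\sum_kY_k\le14R+MSAH_1^2L^2 .
\]

\emph{Expected cost.} Let $X_k=Y_k/H_1^2\in[0,1]$. As $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_ke^{-X_k}\le e^{-\E_kX_k/2}$, and therefore $\E\exp\sum_k(\frac12\E_kX_k-X_k)\le1$. By Markov's inequality, except with probability at most $e^{-L}\le p/15$,
\[
\sum_k\E_kY_k\le2\sum_kY_k+2H_1^2L\le28R+3MSAH_1^2L^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
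Since $\Reg(K)\le KH_0+KH_1$, we may assume $H_1>H_0$ and $KH_1>R$. Together with (\ref{eq:room}), these give
\begin{equation}\label{eq:regime}
e^{S/H_1}\le1+\frac{2S}{H_1}\le1.01,\qquad MSAH_1^2L^2=\frac{R^2}{KH_1}<R .
\end{equation}

In the model $m^k$, every state $s$ satisfies
\begin{equation}\label{eq:travel}
V_1^{k,*}(s_1^k)\le H_0+\tilde D+U_1^*(s).
\end{equation}
To see this, travel from $s$ to $s_1^k$ in a random time $\tau$ with $\E\tau\le\tilde D$, and then follow the optimal $H$-step policy. This earns at least $V_1^{k,*}(s_1^k)$ in expectation over $\tau+H$ steps. Stopping after $H_1$ steps discards $\tau+H_0$ rewards, each at most $1$.

Call episode $k$ \emph{ready} if all earlier episodes are accurate and $\mathcal D_k$ is regular for $m^k$. This is determined when the episode starts. Consider a ready episode. Let $G_k\in[0,H_1]$ be its learning-phase reward, and let $\E_k'$ condition also on its clustering phase. If the episode is accurate, then UCBVI-CH runs on exactly $\mathcal D_k$ by Lemma~\ref{lem:cluster}. Applying (\ref{eq:travel}) and Lemma~\ref{lem:key} at the first state of the learning phase, and then (\ref{eq:regime}), we get
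\[
V_1^{k,*}(s_1^k)\le H_0+\tilde D+2S+\E_k'G_k+1.01\,\E_k'Y_k .
\]
If the episode is not accurate, the same inequality holds with $H_1$ added on the right, because $V_1^{k,*}\le H_0+H_1$. By Lemma~\ref{lem:explore}, this case has $\Pr_k$-probability at most $1/K$. Taking $\E_k$ and using $\E_kG_k\le V_1^{\pi_k}(s_1^k)$, we find that every ready episode satisfies
\[
\bigl[V_1^{k,*}-V_1^{\pi_k}\bigr](s_1^k)\le H_0+\tilde D+2S+\frac{H_1}{K}+1.01\,\E_kY_k .
\]

By Lemmas~\ref{lem:explore} and~\ref{lem:cost} and by (\ref{eq:regime}), with probability at least $1-2p/3-p/5\ge1-p$, all episodes are ready and $\sum_k\E_kY_k\le31R$. On this event, since $\tilde D+2S\le H_0$ and $H_1\le R$,
\[
\Reg(K)\le K(H_0+\tilde D+2S)+H_1+1.01\cdot31R\le2KH_0+33R .\qedhere
\]
\end{proof}

\end{document}
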